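# Large deviations of mean-field diffusions under not very integrable interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ diffusions in $\mathbb R^d$ which interact through their empirical measure, with coefficients that are only locally Lipschitz for the quadratic Wasserstein distance $W_2$. We assume a growth condition, a noise which is nondegenerate and bounded in the space variable, and independent initial positions with a common sub-Gaussian law. We prove the large deviation principle for the empirical measure of the paths. Three features distinguish it from earlier results:

- it holds at the critical Wasserstein exponent $2$, where Sanov's theorem fails
- its rate function is the lower semicontinuous envelope of the Dawson–Gärtner functional, and may be strictly smaller than that functional, even with unit diffusion and a globally Lipschitz drift
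- when the interaction is determined by countably many moments of quadratic growth, the rate function is a minimum of Léonard's extended relative entropies, and the singular parts enter the coefficients of the equation.

An example exhibits the exact threshold at which a singular part appears.

**Keywords:** large deviations, McKean–Vlasov diffusions, Wasserstein distance, extended relative entropy, Orlicz spaces.

**Mathematics Subject Classification:** 60F10, 60K35, 60H10, 46E30.

## 1. Introduction

Let us consider the particle system

$$dX^i_t=b(X^i_t,L^N_t)\,dt+\sigma(X^i_t,L^N_t)\,dW^i_t,\qquad 1\le i\le N,\quad 0\le t\le T. \tag{1.1}$$

The Brownian motions $W^i$ and the initial positions $X^i_0$ are independent, and each $X_0^i$ has law $R_0$. The empirical measure $L^N=\frac1N\sum_i\delta_{X^i}$ is a probability measure on $\Omega=C([0,T],\mathbb R^d)$, and $\mu_t$ denotes the time marginal of such a measure $\mu$. Let $P^\mu$ be the law of one particle when $L^N$ is replaced by a fixed $\mu$ in (1.1). The expected rate function for $L^N$ is the *Dawson–Gärtner functional*

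$$J(\mu)=H(\mu\mid P^\mu), \tag{1.2}$$

where $H$ is the relative entropy.

This prediction goes back, in different forms, to Tanaka [Ta] and to Dawson and Gärtner [DG]. Budhiraja, Dupuis and Fischer ([BDF], [Fi]) established it for a broad class of coefficients which are continuous for the narrow topology. For coefficients which are Lipschitz for $W_p$ with $p<2$, see [CDFM] for additive noise and Chaintron [Ch] for bounded, possibly degenerate $\sigma$. Singular drifts are treated in [HHMT], again with the rate function (1.2).

The standard assumption for well-posedness and for the law of large numbers is, however, Lipschitz continuity for $W_2$ (see [CD]). It is the natural one when the coefficients depend on a variance or an energy. We know of no earlier large deviation principle for $L^N$ in this class, and Sanov's theorem for Wiener measure does not hold in $W_2$ [WWW].

The obstacle is the following. Sending a fraction $\varepsilon$ of the particles to a distance $\varepsilon^{-1/2}$ has a cost of order $N$, however small $\varepsilon$ is. This fraction disappears in the narrow limit. Yet it changes the variance by a fixed amount, and with it the force which acts on every other particle.

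**The aim of this article.** We prove the large deviation principle at the exponent $2$ for nondegenerate noise, under assumption (A) below, and we identify its rate function. In general this function is not (1.2).

**A connection with the extended entropy.** Under $P^\mu$, a function such as $|X_t|^2$ has some exponential moments, but not all. It is a *not very integrable* constraint in the sense of Léonard [Lé1]. He showed that entropy minimization under such constraints should be carried out in the dual of an Orlicz space, where minimizers may have a singular part. In the conditional limit theorems for independent particles ([Cs], [LN], [Lé2]), this part absorbs a portion of the constraint and is absent from the limit law. In (1.1) it also modifies the reference measure. It therefore affects the rate function even when only bounded functions of the paths are observed.

## 2. Motivations and description of the main results

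The space $\Omega$ carries the uniform norm $\|\cdot\|$, and matrices carry the Hilbert–Schmidt norm. We write $\mathcal P$ for the probability measures with the narrow topology, $(\mathcal P_p,W_p)$ for the Wasserstein spaces, and $|\rho|_2$ for the square root of the second moment of $\rho$. For a pair $c=(\beta,s)$ of a vector field and a $d\times d$ matrix field on $\mathbb R^d$, put

$$[\![c]\!]=\sup_x\Big(\frac{|\beta(x)|}{1+|x|}+|s(x)|\Big).$$

Let $c(\rho)=(b(\cdot,\rho),\sigma(\cdot,\rho))$ for $\rho\in\mathcal P_2(\mathbb R^d)$. The following assumption is in force throughout.

**Assumption (A).**

1. For each $r$ there is $K_r\ge1$ such that, whenever $|\rho|_2,|\rho'|_2\le r$, the functions $b(\cdot,\rho)$ and $\sigma(\cdot,\rho)$ are $K_r$-Lipschitz, $\sup_x|\sigma(x,\rho)^{-1}|\le K_r$, and
$$[\![c(\rho)-c(\rho')]\!]\le K_rW_2(\rho,\rho').$$
2. There is $K>0$ such that, for all $\rho$,
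$$\int x\cdot b(x,\rho)\,\rho(dx)\le K(1+|\rho|_2^2),\qquad \sup_x|\sigma(x,\rho)|^2\le K(1+|\rho|_2^2).$$
3. $\int e^{\varepsilon_0|x|^2}R_0(dx)<\infty$ for some $\varepsilon_0>0$.

Conditions 1 and 2 hold for all $b,\sigma$ which are globally Lipschitz on $\mathbb R^d\times\mathcal P_2(\mathbb R^d)$, with $\sigma$ and $\sigma^{-1}$ bounded. They also allow the soft spherical drift $b(x,\rho)=(1-|\rho|_2^2)x$ and the matrix $\sigma(\rho)=(\mathrm{Id}+\mathrm{Cov}\,\rho)^{1/2}$. Unlike [BDF] and [Ch], we do not cover degenerate noise.

Under (A), the system (1.1) has locally Lipschitz coefficients and does not explode. Its law on $\Omega^N$ is denoted by $P_N$. We define $J$ by (1.2) on $\mathcal P_2(\Omega)$, put $J=\infty$ elsewhere, and write $J(A)=\inf_AJ$. All large deviation principles (LDP) have speed $N$.

**The large deviation principle.** Let $A^\delta$ be the set of measures within $W_2$-distance $\delta$ of $A$. Theorem 5.2 states that for each Borel set $A\subset\mathcal P_2(\Omega)$,

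$$-J(\operatorname{int}A)\le\liminf_N\frac1N\log P_N(L^N\in A)\le\limsup_N\frac1N\log P_N(L^N\in A)\le-\lim_{\delta\downarrow0}J(A^\delta). \tag{2.1}$$

Theorem 6.2 deduces the LDP in $\mathcal P(\Omega)$, and in $\mathcal P_p(\Omega)$ for $1\le p<2$, with the good rate function

$$\overline J(\mu)=\inf\Big\{\liminf_nJ(\nu^n)\,;\ \nu^n\to\mu\text{ narrowly}\Big\}. \tag{2.2}$$

Theorem 6.3 shows that $\overline J\ne J$ as soon as $\sigma\sigma^\top$ fails to be narrowly continuous on some $W_2$-ball.

**Extended relative entropy.** Suppose that the coefficients are determined by the narrow limit and by moments $\varphi_k$ of quadratic growth, in the sense of assumption (M) of Section 7. One may then freeze $\mu$ and the path $m$ of the moments separately, which gives a one-particle law $P^{\mu,m}$. Theorem 7.2 states that

$$\overline J(\mu)=\min_{m,\ell}\Big\{\overline H(\ell\mid P^{\mu,m})\,;\ \ell^a=\mu,\ \langle\ell,\varphi_k(X_t)\rangle=m^k_t\text{ for all }k,t\Big\}. \tag{2.3}$$

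Here $\overline H$ is the extended entropy of [Lé1] and $\ell^a$ is the absolutely continuous part of $\ell$. Imposing that $\ell$ has no singular part gives back (1.2).

**The method.** The range of $L^N$ cannot be reduced to a $W_2$-compact set. Outside a negligible event, it can still be split into $e^{o(N)}$ cells of small $W_2$-diameter. Conditionally on one cell, a single particle nearly solves a controlled McKean–Vlasov equation.

The main step turns this approximate solution into an exact one at almost the same cost. A small error in mean square is not enough, since a rare event may carry the whole cost. We use a barrier which keeps the error small with probability one.

Several ingredients come from earlier work. Passing from a conditioned law to one marginal is Csiszár's argument [Cs]. Coverings by Wasserstein balls appear in [BGV], and dyadic decompositions of space in [FG]. Upper bounds with an enlargement as in (2.1) are those of the extended LDP of Borovkov and Mogulskii [BM]. For Kac's collisional model, it was found in [He] and [BBBC] that a few very energetic particles invalidate the predicted rate function.

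**Outline of the paper.** Section 3 collects estimates on controlled processes, and Section 4 contains the correction step. The bounds (2.1) are proved in Section 5. Sections 6 and 7 are devoted to the rate function. In Section 8 we compute the cost of the singular part for a class of covariance interactions and treat two examples.

## 3. Controlled processes

Constants may depend on $d$, $T$, $R_0$, $b$ and $\sigma$ without further mention.

**Definition 3.1.** A *field* with constant $L$ is a continuous pair $c=(\beta_t(x),s_t(x))$ on $[0,T]\times\mathbb R^d$, $L$-Lipschitz in $x$, such that $|\beta_t(x)|\le L(1+|x|)$ and $|s_t(x)|,|s_t(x)^{-1}|\le L$. We denote by $P^c$ the law of the solution of $dX=\beta_t(X)dt+s_t(X)dW$ with initial law $R_0$.

A *controlled process* is a continuous process

$$dX_t=\alpha_t\,dt+\Sigma_t(u_t\,dt+dB_t)$$

on some filtered probability space, where $B$ is a Brownian motion and $\alpha,\Sigma,u$ are progressive. Its *cost* is $H(\mathrm{Law}\,X_0\mid R_0)+\frac12E\int_0^T|u_t|^2dt$.

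If $(\rho_t)$ is a $W_2$-continuous flow with $|\rho_t|_2\le r$, then $c^\rho_t=c(\rho_t)$ is a field whose constant depends only on $r$. In particular $P^\mu=P^{c^\mu}$.

We use the following classical form of Girsanov's theorem (see [Fö], [Lé3], [Fi]).

**Result.** *Let $P$ be the law of a nonexplosive diffusion $dX=\beta_t(X)dt+s_t(X)dW$ in $\mathbb R^n$. Assume that the coefficients are continuous and locally Lipschitz in $x$, and that $s$ is invertible.*

(G1) *If $H(Q\mid P)<\infty$, then under $Q$ the canonical process solves*
$$dX=\beta_t(X)dt+s_t(X)(u\,dt+dB)$$
*for a Brownian motion $B$ and a progressive $u$ such that $H(Q_0\mid P_0)+\frac12E\int|u|^2dt\le H(Q\mid P)$.*

(G2) *If a process solves such an equation on any filtered space, its law $Q$ satisfies $H(Q\mid P)\le H(Q_0\mid P_0)+\frac12E\int|u|^2dt$.*

Let us introduce

$$\|\omega\|_*=\|\omega\|+\sup_{s\ne t}\frac{|\omega_t-\omega_s|}{|t-s|^{1/4}},\qquad \mathcal K_M=\Big\{\mu\,;\ \int\|\omega\|_*^2\,d\mu\le M\Big\}.$$

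By the theorems of Ascoli and Prokhorov, $\mathcal K_M$ is narrowly compact. On $\mathcal K_M$, narrow convergence is equivalent to $W_p$-convergence for $p<2$, by uniform integrability.

**Lemma 3.2.** *A controlled process with cost at most $h$, such that $|\alpha_t|\le L(1+|X_t|)$ and $|\Sigma_t|\le L$, satisfies $E\|X\|_*^2\le C_L(1+h)$.*

*Proof.* The entropy inequality gives $\varepsilon_0E|X_0|^2\le h+\log\int e^{\varepsilon_0|x|^2}dR_0$. The martingale $U=\int\Sigma\,dB$ satisfies $E|U_t-U_s|^8\le C_L|t-s|^4$, so that $E\|U\|_*^2\le C_L$ by Kolmogorov's criterion. The Cauchy–Schwarz inequality and Gronwall's lemma give the pathwise bound

$$\|X\|_*\le C_L\Big(1+|X_0|+\|U\|_*+\Big(\int_0^T|u_t|^2dt\Big)^{1/2}\Big).$$

It remains to square and take expectations. ■

**Lemma 3.3.** *Let $D\subset\Omega^N$ be a symmetric Borel set with $P_N(D)=e^{-Nh}>0$, and let $Q=P_N(\cdot\mid D)$. Under $Q$, some particle $X^i$ is a controlled process with cost at most $h$, with $\alpha_t=b(X^i_t,L^N_t)$ and $\Sigma_t=\sigma(X^i_t,L^N_t)$. Its law is $E_QL^N$.*

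*Proof.* We have $H(Q\mid P_N)=Nh$. By (G1) there are controls $u^1,\dots,u^N$ with

$$H(Q_0\mid R_0^{\otimes N})+\frac12\sum_iE_Q\int|u^i|^2dt\le Nh.$$

As $Q$ is exchangeable, each particle has law $E_QL^N$. By superadditivity of the entropy relative to a product measure, the first term is at least $NH(\mathrm{Law}\,X^i_0\mid R_0)$. Choose an index $i$ which minimizes $E_Q\int|u^i|^2dt$. ■

**Lemma 3.4.** *For each $h>0$ there is $M=M(h)$ such that $P_N(L^N\notin\mathcal K_M)\le3e^{-Nh}$ for all $N$.*

*Proof.* Put $V_t=1+|L^N_t|_2^2$. By Itô's formula and condition 2 of (A),

$$\log V_t\le\log V_0+3KT+U_t,$$

where $U$ is a continuous martingale with $U_0=0$ and $\langle U\rangle_T\le4KT/N$. Hence $P_N(\sup_tU_t\ge y)\le e^{-Ny^2/(8KT)}$. Condition 3 and Chebyshev's inequality give $P_N(V_0>y)\le e^{-Nh}$ for a large $y$ independent of $N$. Therefore, for some $r$,

$$P_N\big(\sup_t|L_t^N|_2>r\big)\le2e^{-Nh}.$$

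Let $D=\{\sup_t|L^N_t|_2\le r,\ L^N\notin\mathcal K_M\}$. If $P_N(D)\ge e^{-Nh}$, Lemmas 3.3 and 3.2 give

$$M<E_Q\int\|\omega\|_*^2\,dL^N\le C_r(1+h).$$

This is impossible for $M=C_r(1+h)$. ■

## 4. Correction of approximate solutions

A controlled process is called an *$\eta$-solution* of the field $c=(\beta,s)$ if, almost surely and for all $t$,

$$|\alpha_t-\beta_t(X_t)|\le\eta(1+|X_t|),\qquad|\Sigma_t-s_t(X_t)|\le\eta.$$

Its law may be singular with respect to $P^c$.

**Proposition 4.1.** *Let $0<\eta\le1$, and let $X$ be a controlled process with law $\mu$ and cost at most $h<\infty$.*

(a) *If $X$ is an $\eta$-solution of a field $c$ with constant $L$, there is $\nu$ such that*
$$W_2(\nu,\mu)\le\eta,\qquad H(\nu\mid P^c)\le h+C_L\,\eta(1+h).$$

(b) *If $|\mu|_2\le r$ and $X$ is an $\eta$-solution of $c^\mu$, there is $\nu$ such that*
$$W_2(\nu,\mu)\le\eta,\qquad J(\nu)\le h+C_r\,\eta(1+h).$$

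*Proof of (a).* In view of (b), we only assume that $X$ is a $\kappa\eta$-solution for some $\kappa\ge1$, and we let constants depend on $\kappa$. On the open unit ball, define

$$V(z)=-\log(1-|z|^2),\qquad f(z)=\tfrac12\nabla V(z)=\frac z{1-|z|^2},\qquad g_t(z)=\frac{s_t(X_t+\eta z)-\Sigma_t}\eta.$$

The function $g_t$ is $L$-Lipschitz and bounded by $G=L+\kappa$. The equation

$$dZ_t=-2G^2f(Z_t)\,dt+g_t(Z_t)\,dB_t,\qquad Z_0=0, \tag{4.1}$$

has a unique solution up to each time $\zeta_n=T\wedge\inf\{t\,;V(Z_t)\ge n\}$.

We have $\nabla^2V=2(1-|z|^2)^{-1}\mathrm{Id}+4f\otimes f$ and $(1-|z|^2)^{-1}\le1+|f|^2$. The drift of $V(Z)$ is therefore at most

$$-4G^2|f|^2+G^2(1+3|f|^2)=G^2(1-|f|^2).$$

It follows that

$$EV(Z_{\zeta_n})+G^2E\int_0^{\zeta_n}|f(Z_t)|^2dt\le G^2T.$$

Letting $n\to\infty$, we see that $Z$ is defined on $[0,T]$ and satisfies

$$\sup_t|Z_t|<1\ \text{ a.s.},\qquad E\int_0^T|f(Z_t)|^2dt\le T. \tag{4.2}$$

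Put $Y=X+\eta Z$ and $\nu=\mathrm{Law}\,Y$. Then $Y_0=X_0$, $\|Y-X\|\le\eta$, and

$$dY_t=\beta_t(Y_t)\,dt+s_t(Y_t)(v_t\,dt+dB_t),$$

where

$$v_t-u_t=s_t(Y_t)^{-1}\big[\alpha_t-\beta_t(Y_t)-\eta g_t(Z_t)u_t-2\eta G^2f(Z_t)\big].$$

Hence $|v_t-u_t|\le C\eta(1+|X_t|+|u_t|+|f(Z_t)|)$. By (4.2) and Lemma 3.2, $E\int|v-u|^2dt\le C\eta^2(1+h)$. The cost of $Y$ is thus at most $h+C\eta(1+h)$, and (G2) applies.

*Proof of (b).* Let $\mathcal F$ be the complete metric space of continuous flows $\rho:[0,T]\to\mathcal P_2(\mathbb R^d)$ with $\sup_tW_2(\rho_t,\mu_t)\le\eta$. The fields $c^\rho$, $\rho\in\mathcal F$, have a common constant $L$ which depends only on $r$. The process $X$ is a $\kappa\eta$-solution of each of them, with $\kappa=1+K_{r+1}$.

Let $Z^\rho$ solve (4.1) for $c^\rho$, with the same $G$ for all $\rho$, and put

$$\Gamma(\rho)_t=\mathrm{Law}(X_t+\eta Z^\rho_t).$$

By (4.2), $\Gamma$ maps $\mathcal F$ into itself. Since $V$ is convex, $f$ is monotone, and Itô's formula gives

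$$E|Z^\rho_t-Z_t^{\rho'}|^2\le2\int_0^t\Big(L^2E|Z^\rho_s-Z^{\rho'}_s|^2+\eta^{-2}K_{r+1}^2W_2^2(\rho_s,\rho'_s)\Big)ds.$$

By Gronwall's lemma,

$$W_2^2(\Gamma(\rho)_t,\Gamma(\rho')_t)\le C\int_0^tW_2^2(\rho_s,\rho'_s)\,ds.$$

Some iterate of $\Gamma$ is then a contraction, so $\Gamma$ has a fixed point $\rho$. The law $\nu$ of $X+\eta Z^\rho$ satisfies $c^\nu=c^\rho$. The estimate of (a) is therefore a bound on $J(\nu)$. ■

## 5. Large deviations for the quadratic Wasserstein distance

The set $\mathcal K_M$ is not $W_2$-compact, because the second moment can be carried by arbitrarily large scales. An empirical measure of $N$ points in $\mathcal K_M$ reaches only $O(\log N)$ dyadic scales.

**Lemma 5.1.** *For all $M,\eta>0$ there is $C$ such that, for each $N$, the set $\{L^N\in\mathcal K_M\}\subset\Omega^N$ has a partition into at most $\exp(C\log^2(N+1))$ symmetric Borel cells, on each of which the range of $L^N$ has $W_2$-diameter at most $\eta$.*

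*Proof.* The unit ball of $\|\cdot\|_*$ is compact in $\Omega$. Take a finite ordered $\varepsilon$-net $F$ of it. If $\|\omega\|_*<\infty$, let $k\ge0$ be the least integer with $\|\omega\|_*\le2^k$, and let $\pi(\omega)$ be the first point of $2^kF$ within distance $2^k\varepsilon$ of $\omega$. Then

$$\|\omega-\pi(\omega)\|^2\le\varepsilon^2(1+4\|\omega\|_*^2).$$

If $L^N\in\mathcal K_M$, this gives $W_2(L^N,L^N\circ\pi^{-1})\le\varepsilon\sqrt{1+4M}$. Choose $\varepsilon$ so that the right side equals $\eta/2$.

Each particle satisfies $\|X^i\|_*\le\sqrt{NM}$. The points $\pi(X^i)$ thus belong to a fixed set with at most $C\log(N+1)$ elements, and $L^N\circ\pi^{-1}$ takes at most $(N+1)^{C\log(N+1)}$ values. Its level sets are the required cells. ■

**Theorem 5.2.** *Under (A), the bounds (2.1) hold for every Borel subset $A$ of $\mathcal P_2(\Omega)$. Moreover, if $F:\mathcal P_2(\Omega)\to\mathbb R$ is bounded, and uniformly continuous on bounded sets, then*

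$$\lim_N-\frac1N\log Ee^{-NF(L^N)}=\inf(F+J). \tag{5.1}$$

*Proof.*

*1. Upper bound.* Fix $h>0$ and $0<\eta\le1$. Let $M=M(h)$ be given by Lemma 3.4, and put $r=\sqrt M$. Take the partition of Lemma 5.1 with diameter $\eta/K_r$. Let $D$ be the intersection of one cell with $\{L^N\in A\}$, and suppose that $P_N(D)=e^{-Nh'}$ with $h'\le h$.

Lemma 3.3 provides a controlled process with cost at most $h'$ and law $\mu=E_QL^N\in\mathcal K_M$. By convexity of $W_2^2$ under mixtures, $W_2(L^N,\mu)\le\eta/K_r$ on $D$. This process is therefore an $\eta$-solution of $c^\mu$.

By Proposition 4.1(b), there is $\nu\in A^{2\eta}$ with $J(\nu)\le h'+C_r\eta(1+h)$. Consequently, every such intersection $D$ satisfies

$$P_N(D)\le\exp\Big(-N\min\big\{h,\ J(A^{2\eta})-C_r\eta(1+h)\big\}\Big).$$

Sum over the $e^{o(N)}$ cells and add the bound of Lemma 3.4. Letting $N\to\infty$, then $\eta\to0$, then $h\to\infty$ proves the upper bound.

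*2. Lower bound.* Let $J(\mu)<\infty$. Take an infinite sequence of independent copies $(X^i,u^i,B^i)$ of the representation (G1) of $\mu$ with respect to $P^\mu$. The variables $\varepsilon_N=W_2(\frac1N\sum_{i\le N}\delta_{X^i},\mu)$ tend to $0$ in $L^2$, by the law of large numbers and uniform integrability.

Put $r=|\mu|_2+1$. Define $Y^1,\dots,Y^N$, with empirical measure $\Lambda$, by $Y^i_0=X^i_0$ and

$$dY^i_t=\big[b(X^i_t,\mu_t)+\sigma(X^i_t,\mu_t)u^i_t\big]dt+\sigma(Y^i_t,\Lambda_t)\,dB^i_t$$

until $\tau=T\wedge\inf\{t\,;|\Lambda_t|_2\ge r\}$. After $\tau$, let them follow (1.1), driven by the $B^i$.

Write $\Delta^i=Y^i-X^i$ and $w_t=W_2(\Lambda_t,\mu_t)$. Up to time $\tau$,

$$d\Delta^i_t=\big[\sigma(Y^i_t,\Lambda_t)-\sigma(X^i_t,\mu_t)\big]dB^i_t,\qquad w_t\le\Big(\frac1N\sum_j|\Delta^j_t|^2\Big)^{1/2}+\varepsilon_N.$$

Doob's inequality, exchangeability and Gronwall's lemma give $E\sup_{t\le\tau}|\Delta^1_t|^2\le CE\varepsilon_N^2\to0$. Thus $\sup_{t\le\tau}w_t\to0$ in $L^2$. Since $w_\tau\ge1$ on $\{\tau<T\}$, this event has vanishing probability. It follows that $W_2(\Lambda,\mu)\to0$ in probability.

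The system $(Y^i)$ solves (1.1) with $dW^i$ replaced by $v^idt+dB^i$. Here $v^i=0$ after $\tau$, and for $t<\tau$,

$$v^i_t=\sigma(Y^i_t,\Lambda_t)^{-1}\big[b(X^i_t,\mu_t)-b(Y^i_t,\Lambda_t)+\sigma(X^i_t,\mu_t)u^i_t\big].$$

For $t<\tau$ we have $w_t\le2r$ and the matrices are bounded, so that

$$|v^1_t-u^1_t|\le C|\Delta^1_t|+C\big(1+|X^1_t|+|u^1_t|\big)\min\big(1,|\Delta^1_t|+w_t\big).$$

The pair $(X^1,u^1)$ does not depend on $N$. By dominated convergence, $E\int_0^\tau|v^1-u^1|^2dt\to0$. By (G2), the law $Q_N$ of $(Y^i)$ then satisfies $H(Q_N\mid P_N)\le N(J(\mu)+o(1))$.

Let $D=\{W_2(L^N,\mu)<\delta\}$. We have shown that $Q_N(D)\to1$. The entropy inequality

$$Q_N(D)\log\frac1{P_N(D)}\le H(Q_N\mid P_N)+\log2$$

yields $\liminf_N\frac1N\log P_N(D)\ge-J(\mu)$. This is the lower bound.

*3. Proof of (5.1).* The lower bound, applied to small balls, gives $\liminf_N\frac1N\log Ee^{-NF(L^N)}\ge-\inf(F+J)$.

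For the converse, cut $\mathcal K_M$ into finitely many sets $A_j=\mathcal K_M\cap\{j\varepsilon\le F<(j+1)\varepsilon\}$. For small $\delta$ we have $F\le(j+2)\varepsilon$ on $A_j^\delta$. Hence

$$j\varepsilon+J(A_j^\delta)\ge\inf(F+J)-2\varepsilon.$$

Apply the upper bound to each $A_j$. By Lemma 3.4, the complement of $\mathcal K_M$ is negligible for large $M$. ■

**Remark.** The enlargement in (2.1) cannot be replaced by the closure. Take $d=1$, $b=0$, $\sigma=1$ and $R_0=\delta_0$. Let $A$ be the $W_2$-closure of the set of all $N$-point empirical measures, $N\ge1$, having an atom $\omega$ with $\omega_T^2\ge N$. A $W_2$-convergent sequence has uniformly integrable second moments, so every element of $A$ is finitely supported and $J(A)=\infty$. Nevertheless, $P_N(L^N\in A)\ge e^{-N/(2T)+o(N)}$.

## 6. The rate function I: relaxation

The complement of $\mathcal K_M$ is $W_2$-open. Comparing the lower bound in (2.1) with Lemma 3.4, we obtain

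$$\{J<h\}\subset\mathcal K_{M(h)}. \tag{6.1}$$

**Lemma 6.1.** *Let $\Psi$ map $\mathcal P_2(\Omega)$ into a metric space. Assume that $\Psi$ is uniformly continuous on bounded sets and that each $\Psi(\mathcal K_M)$ is relatively compact. Then $\Psi(L^N)$ obeys the LDP with the good rate function*

$$I_\Psi(z)=\inf\Big\{\liminf_nJ(\nu^n)\,;\ \Psi(\nu^n)\to z\Big\}.$$

*Proof.* By a diagonal argument, $I_\Psi$ is lower semicontinuous. Its level sets are compact by (6.1). If $O$ is open, then $\Psi^{-1}(O)$ is open and $I_\Psi(O)=J(\Psi^{-1}(O))$. This gives the lower bound.

Let $F$ be closed and $A=\Psi^{-1}(F)\cap\mathcal K_M$. Suppose that $j=\lim_{\delta\downarrow0}J(A^\delta)$ is finite. Choose $\nu^n$ with $W_2(\nu^n,A)\to0$ and $J(\nu^n)\to j$. By (6.1), a subsequence of $\Psi(\nu^n)$ converges. Its limit is in $F$ by uniform continuity, so $I_\Psi(F)\le j$. The upper bound follows from Theorem 5.2 and Lemma 3.4 as $M\to\infty$. ■

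Taking for $\Psi$ the inclusion in $\mathcal P_p(\Omega)$, or in $\mathcal P(\Omega)$ with the bounded Lipschitz metric, gives the next theorem. By (6.1), the rate function is the same in all these spaces.

**Theorem 6.2.** *Under (A), $L^N$ obeys the LDP in $\mathcal P(\Omega)$, and in $\mathcal P_p(\Omega)$ for each $1\le p<2$, with the good rate function $\overline J$ defined by (2.2).*

We now compare $\overline J$ with $J$. Put $a=\sigma\sigma^\top$. Call a coefficient *subcritical* if, for each $x$, it is a narrowly continuous function of $\rho$ on each ball $\{|\rho|_2\le r\}$.

**Theorem 6.3.** *Assume (A).*

(a) *If $b$ and $a$ are subcritical, then $\overline J=J$.*

(b) *If $a$ is not subcritical, there is $\nu$ such that $\overline J(\nu)<\infty=J(\nu)$.*

*Proof of (a).* Let $\nu^n\to\nu$ narrowly, with $J(\nu^n)$ bounded. By (6.1), all these measures lie in one $\mathcal K_M$. If $t_n\to t$, then $\nu^n_{t_n}\to\nu_t$ narrowly. Since the coefficients are uniformly Lipschitz in $x$, $(b,a)(x,\nu^n_t)$ tends to $(b,a)(x,\nu_t)$ locally uniformly in $(t,x)$. Hence $P^{\nu^n}\to P^\nu$ narrowly ([SV], Chapter 11). The joint lower semicontinuity of $H$ gives $J(\nu)\le\liminf J(\nu^n)$.

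*Proof of (b).* There are a point $x_0$ and a narrowly convergent sequence $\rho^n\to\rho$, with $|\rho^n|_2\le r$, such that $a(x_0,\rho^n)\to a_*\ne a(x_0,\rho)$. Take variables $\xi^n\to\xi$ a.s., with laws $\rho^n$ and $\rho$, which are measurable at time $0$.

Put $r'=2r+|R_0|_2+1$. For $k>0$ and a continuous flow $\pi$ with $|\pi_t|_2\le r'$, the solution of

$$dX^n_t=-k(X^n_t-\xi^n)\,dt+\sigma(X^n_t,\pi_t)\,dB_t,\qquad X^n_0=X_0\sim R_0,$$

satisfies

$$E|X^n_t-\xi^n|^2\le e^{-2kt}(r+|R_0|_2)^2+\frac{K(1+r'^2)}{2k}. \tag{6.2}$$

For large $k$, its marginals stay in the ball of radius $r'$. Picard iteration then gives a solution with $\pi_t=\mathrm{Law}\,X^n_t$. Let $\nu^n$ be its law, and let $\varepsilon_k^2$ be the right side of (6.2) at $t=T$.

Fix such a $k$. By (G2), $\sup_nJ(\nu^n)<\infty$. By (6.1), the flows $t\mapsto\nu^n_t$ are then uniformly Hölder for $W_2$. Along a subsequence, $\sigma(x,\nu^n_t)$ converges locally uniformly to some $s_t(x)$. By stability of Lipschitz equations, $X^n$ converges in probability to the solution of

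$$dX_t=-k(X_t-\xi)\,dt+s_t(X_t)\,dB_t.$$

Its law $\nu$ satisfies $\overline J(\nu)<\infty$. By (6.2) and Fatou's lemma, $W_2(\nu^n_T,\rho^n)\le\varepsilon_k$ and $W_2(\nu_T,\rho)\le\varepsilon_k$. Conditionally on time $0$, $X$ is a uniformly elliptic diffusion, so $\nu_T$ has full support.

Suppose that $J(\nu)<\infty$. Then $\nu\ll P^\nu$, and comparing quadratic variations gives $s_ts_t^\top(X_t)=a(X_t,\nu_t)$ a.s. for all $t$. By continuity and full support,

$$\lim_na(x_0,\nu^n_T)=s_Ts_T^\top(x_0)=a(x_0,\nu_T).$$

It follows that $|a_*-a(x_0,\rho)|\le C_{r'}\varepsilon_k$. This is false for large $k$. ■

## 7. The rate function II: extended relative entropy

Let $\varphi=(\varphi_k)$ be a finite or countable family of real functions on $\mathbb R^d$, with $\varphi_0(x)=|x|^2$ and

$$|\varphi_k(x)-\varphi_k(y)|\le C_k(1+|x|+|y|)|x-y|. \tag{7.1}$$

Let $\Xi$ be the closure of $\{(\rho,\int\varphi\,d\rho)\,;\rho\in\mathcal P_2(\mathbb R^d)\}$ for narrow convergence of $\rho$ and convergence of each moment.

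**Assumption (M).** The map $(\rho,\int\varphi\,d\rho)\mapsto c(\rho)$ extends to a map $c(\rho,y)$ on $\Xi$ which is continuous for $[\![\cdot]\!]$.

This holds, for instance, if $c(\rho)$ is a $[\![\cdot]\!]$-continuous function of $\rho\in\mathcal P_p(\mathbb R^d)$, $p<2$, and of the covariance matrix of $\rho$.

Let $\mathcal E$ be the space of pairs $(\mu,m)$, where $\mu\in\mathcal P(\Omega)$ and $m=(m^k)$ is a family of continuous functions on $[0,T]$. It carries the metrizable topology of narrow convergence of $\mu$ and uniform convergence of each $m^k$. For $\nu\in\mathcal P_2(\Omega)$, put

$$m^\nu_t=\int\varphi\,d\nu_t,\qquad\Psi(\nu)=(\nu,m^\nu).$$

By (7.1), each component of $m^\nu$ is a $W_2$-Lipschitz function of $\nu$ on bounded sets. It is also bounded and $\frac14$-Hölder in $t$, uniformly over $\nu\in\mathcal K_M$. Thus $\Psi$ satisfies the hypotheses of Lemma 6.1.

A pair $(\mu,m)\in\mathcal E$ is *admissible* if $(\mu_t,m_t)\in\Xi$ for all $t$. Then $c^{\mu,m}_t=c(\mu_t,m_t)$ is a field, because $m^0$ is bounded and the bounds of (A) pass to the limit. Its law is denoted by $P^{\mu,m}$. If $\Psi(\nu^n)\to(\mu,m)$, then $(\mu,m)$ is admissible and

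$$\sup_t[\![c^{\nu^n}_t-c^{\mu,m}_t]\!]\to0. \tag{7.2}$$

Indeed, $t_n\to t$ implies that $(\nu^n_{t_n},m^{\nu^n}_{t_n})\to(\mu_t,m_t)$ in $\Xi$.

**The extended entropy.** For a probability measure $P$, let $L_\tau(P)$ be the Orlicz space of functions $w$ such that $\int e^{\varepsilon|w|}dP<\infty$ for some $\varepsilon>0$. Each $\ell$ in its dual splits uniquely as $\ell^a+\ell^s$. The part $\ell^a$ is a measure which is absolutely continuous with respect to $P$, and $\ell^s$ vanishes on the functions having all exponential moments. If $\ell\ge0$ and $\langle\ell,1\rangle=1$, one sets

$$\overline H(\ell\mid P)=H(\ell^a\mid P)+\sup\Big\{\langle\ell^s,w\rangle\,;\ w\ge0,\ \int e^w\,dP<\infty\Big\}.$$

Otherwise $\overline H(\ell\mid P)=\infty$. We need the following dual equality ([Lé1], Proposition 5.2 and the proof of Theorem 10.4).

**Result.** *Let $y\mapsto w_y$ be a linear map from a vector space $\mathcal Y$ into $L_\tau(P)$, and let $x$ be a linear form on $\mathcal Y$. Then*

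$$\sup_y\Big\{x(y)-\log\int e^{w_y}dP\Big\}=\inf\big\{\overline H(\ell\mid P)\,;\ \langle\ell,w_y\rangle=x(y)\text{ for all }y\big\}, \tag{7.3}$$

*and the infimum is attained when it is finite.*

For a finitely supported family $\lambda=(\lambda_{k,t})$, write $\varphi_\lambda(\omega)=\sum\lambda_{k,t}\varphi_k(\omega_t)$ and $\langle\lambda,e\rangle=\sum\lambda_{k,t}e^k_t$. The *singular cost* of a path $e$ is

$$S(e\mid P)=\sup\Big\{\langle\lambda,e\rangle\,;\ \int\exp(\varphi_\lambda)\,dP<\infty\Big\}.$$

**Lemma 7.1.** *Let $P=P^c$ for a field $c$, and let $(\mu,m)\in\mathcal E$. The following quantities are equal:*

(i) $\inf\{\liminf_nH(\nu^n\mid P)\,;\ \Psi(\nu^n)\to(\mu,m)\}$;

(ii) $H(\mu\mid P)+S(m-m^\mu\mid P)$, *understood as $\infty$ when $H(\mu\mid P)=\infty$;*

(iii) $\inf\{\overline H(\ell\mid P)\,;\ \ell^a=\mu,\ \langle\ell,\varphi_k(X_t)\rangle=m^k_t\text{ for all }k,t\}$.

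*The last infimum is attained when it is finite.*

*Proof.* By (G1) and Lemma 3.2,

$$\int\|\omega\|_*^2\,d\nu\le C(1+H(\nu\mid P))\quad\text{for all }\nu. \tag{7.4}$$

The Gibbs variational formula then gives $\log\int\exp(\|\omega\|_*^2/C)\,dP\le1$. In particular, each $\varphi_\lambda$ is in $L_\tau(P)$.

Let $\mathcal Y$ be the space of pairs $(f,\lambda)$ with $f\in C_b(\Omega)$. It is in separating duality with the space $\mathcal X$ of pairs made of a finite signed measure on $\Omega$ and an arbitrary family $(m^k_t)$. Define a convex function $\Phi$ on $\mathcal X$ by $\Phi(\Psi(\nu))=H(\nu\mid P)$, and $\Phi=\infty$ off the range of $\Psi$. By the Gibbs formula, its conjugate is

$$\Phi^*(f,\lambda)=\log\int\exp(f+\varphi_\lambda)\,dP.$$

By the Fenchel–Moreau theorem, $\Phi^{**}$ is the lower semicontinuous envelope of $\Phi$ for $\sigma(\mathcal X,\mathcal Y)$. By (7.4), each level set of $\Phi$ is relatively compact in $\mathcal E$. Its closure in $\mathcal E$ is therefore also its closure for the coarser Hausdorff topology $\sigma(\mathcal X,\mathcal Y)$. Hence (i) equals $\Phi^{**}(\mu,m)$.

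Suppose that $Z_\lambda=\int\exp(\varphi_\lambda)dP$ is finite, and put $P_\lambda=Z_\lambda^{-1}\exp(\varphi_\lambda)P$. Optimizing over $f$ first gives

$$\Phi^{**}(\mu,m)=\sup_{\lambda\,:\,Z_\lambda<\infty}\big\{H(\mu\mid P_\lambda)+\langle\lambda,m\rangle-\log Z_\lambda\big\}.$$

With $\lambda=0$, we see that this is infinite when $H(\mu\mid P)=\infty$. Otherwise $\varphi_\lambda\in L^1(\mu)$ and

$$H(\mu\mid P_\lambda)=H(\mu\mid P)-\langle\lambda,m^\mu\rangle+\log Z_\lambda,$$

which gives (ii).

Finally, singular parts vanish on bounded functions. The constraints $\langle\ell,f\rangle=\int f\,d\mu$, $f\in C_b(\Omega)$, thus mean that $\ell^a=\mu$. By (7.3), $\Phi^{**}(\mu,m)$ equals (iii). ■

**Theorem 7.2.** *Assume (A) and (M). The pair $(L^N,m^{L^N})$ obeys the LDP in $\mathcal E$ with a good rate function $I$. This function is infinite on nonadmissible pairs. On admissible pairs,*

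$$\begin{aligned}I(\mu,m)&=H(\mu\mid P^{\mu,m})+S(m-m^\mu\mid P^{\mu,m})\\&=\min\big\{\overline H(\ell\mid P^{\mu,m})\,;\ \ell^a=\mu,\ \langle\ell,\varphi_k(X_t)\rangle=m^k_t\text{ for all }k,t\big\},\end{aligned}$$

*with $\min\emptyset=\infty$. The same LDP holds with $\mathcal P_p(\Omega)$, $1\le p<2$, in place of $\mathcal P(\Omega)$. In particular $\overline J(\mu)=\min_mI(\mu,m)$, which is (2.3).*

*Proof.* Lemma 6.1 gives the LDP with rate function $I_\Psi$, which is infinite on nonadmissible pairs. Let $(\mu,m)$ be admissible and put $P=P^{\mu,m}$. It is enough to show that $I_\Psi(\mu,m)$ equals quantity (i) of Lemma 7.1.

Let $\Psi(\nu^n)\to(\mu,m)$. By (7.2), the distance between the fields $c^{\nu^n}$ and $c^{\mu,m}$ is at most some $\eta_n>0$ with $\eta_n\to0$.

Suppose first that $J(\nu^n)$ is bounded. By (G1), the canonical process under $\nu^n$ is an $\eta_n$-solution of $c^{\mu,m}$ with cost at most $J(\nu^n)$. Proposition 4.1(a) gives $\tilde\nu^n$ with

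$$W_2(\tilde\nu^n,\nu^n)\le\eta_n,\qquad H(\tilde\nu^n\mid P)\le J(\nu^n)+o(1).$$

By (6.1), these sequences are $W_2$-bounded, so $\Psi(\tilde\nu^n)\to(\mu,m)$. This proves that (i) is at most $I_\Psi(\mu,m)$.

Suppose now that $H(\nu^n\mid P)$ is bounded. Then $|\nu^n|_2$ is bounded by (7.4). By (G1), the canonical process under $\nu^n$ is an $\eta_n$-solution of $c^{\nu^n}$ with cost at most $H(\nu^n\mid P)$. Proposition 4.1(b) gives $\tilde\nu^n$ with

$$\Psi(\tilde\nu^n)\to(\mu,m),\qquad J(\tilde\nu^n)\le H(\nu^n\mid P)+o(1).$$

This proves the converse inequality. The last statement follows from the contraction principle. ■

## 8. The singular part

**Covariance interactions.** Let $\varphi$ consist of $|x|^2$ and the products $x_ix_j$. The excess $e=m-m^\mu$ is then identified with a path of symmetric matrices.

**Proposition 8.1.** *Assume that $R_0$ has compact support. Let $c=(\beta,s)$ be a field such that $s_t$ does not depend on $x$ and $\beta_t(x)-A_tx$ is bounded, for a continuous matrix path $A$. On the space $\mathcal H$ of $H^1$ paths starting at $0$, put*

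$$\mathcal A(\gamma)=\frac12\int_0^T|s_t^{-1}(\dot\gamma_t-A_t\gamma_t)|^2dt.$$

*Then*

$$S(e\mid P^c)=\min\Big\{\sum_{i\ge1}\mathcal A(\gamma^i)\,;\ \gamma^i\in\mathcal H,\ \sum_i\gamma^i_t\otimes\gamma^i_t=e_t\text{ for all }t\Big\}. \tag{8.1}$$

*If $d=1$, this equals $\mathcal A(\sqrt e)$ when $e\ge0$ and $\sqrt e\in\mathcal H$, and is infinite otherwise.*

One may think of $\gamma^i$ as the path of a remote particle, divided by $\sqrt N$.

*Proof.* The diffusion with law $P^c$ differs by a uniformly bounded process from the centered Gaussian process $dG=A_tG\,dt+s_t\,dW$, $G_0=0$. At distinct positive times $t_j$, the vector $(G_{t_j})$ has a density proportional to $\exp(-\min\{\mathcal A(\gamma)\,;\gamma_{t_j}=x_j\ \forall j\})$.

The function $\varphi_\lambda$ is a quadratic form in finitely many values of the path, and its terms at time $0$ are bounded. Hence $\int\exp(\varphi_\lambda)dP^c$ is finite if $\varphi_\lambda\le(1-\varepsilon)\mathcal A$ on $\mathcal H$ for some $\varepsilon>0$, and only if $\varphi_\lambda\le\mathcal A$ on $\mathcal H$. By scaling $\lambda$,

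$$S(e\mid P^c)=\sup\{\langle\lambda,e\rangle\,;\ \varphi_\lambda\le\mathcal A\text{ on }\mathcal H\}.$$

Give $\mathcal H$ the Hilbert norm $\sqrt{\mathcal A}$. The right side of (8.1) is the least trace of a nonnegative operator $\Theta=\sum\gamma^i\otimes\gamma^i$ on $\mathcal H$ with prescribed matrices $e_t$. These matrices are weak-$*$ continuous functions of $\Theta$, because evaluation at time $t$ has finite rank. The right side is therefore a convex function of $e$ whose level sets are compact for pointwise convergence, and the minimum is attained. Its conjugate at $\lambda$ is $0$ if $\varphi_\lambda\le\mathcal A$, and $\infty$ otherwise. The Fenchel–Moreau theorem gives (8.1).

For $d=1$, consider the $\ell^2$-valued path $z_t=\exp(-\int_0^tA)\,(\gamma^i_t)_i$. The inequality $\big|\frac d{dt}|z_t|\big|\le|\dot z_t|$ gives $\mathcal A(\sqrt e)\le\sum_i\mathcal A(\gamma^i)$. The single path $\sqrt e$ achieves equality. ■

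In both examples below, $d=1$, $R_0=\delta_0$ and $\varphi(x)=x^2$. Then $\Xi=\{(\rho,y)\,;\ y\ge|\rho|_2^2\}$. One inclusion is Fatou's lemma, and the other is obtained by adding a small remote atom to $\rho$.

**A drift given by the standard deviation.** For $\theta>0$, consider

$$dX^i_t=\theta\sqrt{\operatorname{Var}L^N_t}\;dt+dW^i_t. \tag{8.2}$$

The standard deviation is $1$-Lipschitz for $W_2$, and (A) and (M) hold. For $\kappa\ge0$, let $\mu_\kappa$ be the law of a Brownian motion with drift $(\theta+\kappa)\sqrt t$. Its variance at time $t$ is $t$, and $\mu_0$ is the McKean–Vlasov limit.

**Proposition 8.2.** *For the system (8.2), $J(\mu_\kappa)=\kappa^2T^2/4$, and*

$$\overline J(\mu_\kappa)<J(\mu_\kappa)\iff\theta\kappa>\frac{\pi^2}{4T^2}.$$

*Above this threshold, there is $\varepsilon>0$ such that for every $0<\delta\le\varepsilon$,*

$$\lim_NP_N\Big(\sup_t\,(\operatorname{Var}L^N_t-t)>\varepsilon\ \Big|\ W_1(L^N,\mu_\kappa)<\delta\Big)=1. \tag{8.3}$$

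*Proof.* Write $m=m^{\mu_\kappa}+q^2$ with $q\ge0$. By Theorem 7.2, Proposition 8.1 and the Cameron–Martin formula, $I(\mu_\kappa,m)$ is infinite unless $q\in\mathcal H$. In that case,

$$I(\mu_\kappa,m)=\frac12\int_0^T\Big((\theta+\kappa)\sqrt t-\theta\sqrt{t+q_t^2}\Big)^2dt+\frac12\int_0^T\dot q_t^2\,dt.$$

At $q=0$ this is $J(\mu_\kappa)=\kappa^2T^2/4$. Put $\Delta_t=\sqrt{t+q_t^2}-\sqrt t$, so that $q_t^2=2\sqrt t\,\Delta_t+\Delta_t^2$. Expanding the square gives

$$I(\mu_\kappa,m)-J(\mu_\kappa)=\frac12\int_0^T(\dot q^2-\theta\kappa q^2)\,dt+\frac{\theta(\theta+\kappa)}2\int_0^T\Delta^2dt.$$

The least value of $\int\dot q^2/\int q^2$ on $\mathcal H\setminus\{0\}$ is $\pi^2/(4T^2)$. Hence the right side is nonnegative when $\theta\kappa\le\pi^2/(4T^2)$. Otherwise take $q_t=\eta\sin(\pi t/(2T))$. The first term is a negative multiple of $\eta^2$. The second is $O(\eta^4)$, because $\Delta_t\le q_t^2/(2\sqrt t)$. This proves the equivalence.

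Now consider the closed subsets of $\mathcal P_1(\Omega)\times C[0,T]$

$$F_\varepsilon=\Big\{(\mu,m)\,;\ W_1(\mu,\mu_\kappa)\le\varepsilon,\quad m_t-\Big(\int x\,d\mu_t\Big)^2\le t+\varepsilon\text{ for all }t\Big\}.$$

The only admissible pair in $F_0$ is $(\mu_\kappa,m^{\mu_\kappa})$. As $I$ is good, $I(F_\varepsilon)$ increases to $J(\mu_\kappa)$ when $\varepsilon\downarrow0$. Above the threshold, choose $\varepsilon$ with $I(F_\varepsilon)>\overline J(\mu_\kappa)$. The conditioning event in (8.3) has probability at least $\exp(-N\overline J(\mu_\kappa)-o(N))$. The upper bound for $F_\varepsilon$ then gives (8.3). ■

Thus, however closely the empirical measure is required to match $\mu_\kappa$, its variance exceeds that of $\mu_\kappa$ by a fixed amount at some time.

**A diffusion coefficient given by the energy.** Take $b=0$ and $\sigma(\rho)=(1+|\rho|_2^2)^{1/2}$. Let $q\in\mathcal H$ be nonnegative and not identically zero. Solve $\dot v=1+v+q^2$ with $v_0=0$, and let $\mu$ be the law of $(W_{v_t})_{t\le T}$.

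Comparing quadratic variations shows that $H(\mu\mid P^{\mu,m})$ is infinite unless $m=v+q^2$, in which case $P^{\mu,m}=\mu$. Since $m^\mu=v$, Theorem 7.2 and Proposition 8.1 give

$$J(\mu)=\infty,\qquad\overline J(\mu)=\frac12\int_0^T\frac{\dot q_t^2}{1+v_t+q_t^2}\,dt<\infty.$$

Here the whole cost is carried by the singular part.
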